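# Optimal Reduced-Rank Classifiers for Centered Elliptical Populations, with Exponential Bounds on the Loss of the Fukunaga-Koontz Transform

Claude

*Autonomous unpublished manuscript*

## Abstract

A target detector pays for each linear filter that it applies, so one wants the $k$ filters with the smallest classification error. For two centered Gaussian populations in $\mathbb R^n$, these filters are known to come from eigenvectors of the Fukunaga-Koontz matrix

$$\Lambda=(\Sigma_1+\Sigma_2)^{-1/2}\Sigma_1(\Sigma_1+\Sigma_2)^{-1/2}.$$

We treat two known elliptical populations with a common center, no mass at the center, and positive definite scatter matrices $\Sigma_1,\Sigma_2$. The radial laws are arbitrary and may differ. For $k\le n-2$, we show that an optimal choice consists of $k-1$ extreme Fukunaga-Koontz filters and one linear combination of two more. These choices form an explicit one-parameter path, no arc of which can be omitted.

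The combined filter can be strictly necessary, but its benefit is small. The best $k$ Fukunaga-Koontz filters have Bayes error within $Ce^{-c\min(k,n-k)}$ of the rank $k$ optimum, with absolute constants $C,c>0$. Examples show that for $9\le k\le n/2$ the worst-case loss is exponential in $k$, up to the constant in the exponent.

## 1 Introduction

The Fukunaga-Koontz transform (FKT) [5] extracts features from two populations that differ in covariance. Huo et al. [7] asked whether it gives the best classifier of rank $k$. Their Theorem 3.2 assumes centered Gaussian populations and a *plateau condition*: at least $k$ eigenvalues of $\Lambda$ are tied at the largest distance from $1/2$.

For Gaussian populations, the problem is understood without a plateau. Kadota and Shepp [9] optimized the Hellinger integral. Other criteria were treated by Kupinski and Clarkson [11], by Dwivedi, Wang and Tajer [3], and by Chen and Kortje [1]. The solutions take $j$ eigenvectors from the top of the spectrum and $k-j$ from the bottom, and the same holds for the Bayes error. The Gaussian theory rests on the independence of the FKT coordinates.

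Clutter is often modeled by elliptical laws, which allow a random local intensity. The FKT coordinates are then dependent, and the error need not improve as an eigenvalue moves away from $1/2$. Ievlev and Shashkov [8] bound divergences between centered elliptical laws, and observe that these depend on the scatter matrices only through generalized eigenvalues. We know of no published solution of the rank $k$ problem for arbitrary radial laws.

We prove three results for centered elliptical populations. None needs a plateau or a moment assumption.

1. For $k\le n-2$, every bank of $k$ filters is dominated, for all priors and false alarm rates, by a bank on an explicit path. Hence $k+1$ FKT filters do at least as well as the best $k$ filters of any kind.
2. Using only $k$ FKT filters costs at most $Ce^{-c\min(k,n-k)}$ in Bayes error. For $k\ge9$ it can cost $e^{-C'k}$.
3. Every point of the path is a limit of optimal solutions.

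Section 2 recalls the FKT and defines the path. Section 3 states the theorems and proves the upper bounds. Section 4 gives the examples behind the lower bounds, and Section 5 concludes.

## 2 The Fukunaga-Koontz Transform & a Path of Filter Banks

An image chip from class $c$ (target for $c=1$, clutter for $c=2$) is

$$X=\Sigma_c^{1/2}Z_c\in\mathbb R^n.$$

Here $\Sigma_c$ is positive definite, the law of $Z_c$ is invariant under orthogonal maps, and $Z_c\ne0$ almost surely. The *radial law*, which is the law of $|Z_c|$, is otherwise arbitrary.

Let $\Lambda$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $\psi_i$. Define the *FKT filters* $f_i$ and numbers $b_i$ by

$$f_i=\frac{(\Sigma_1+\Sigma_2)^{-1/2}\psi_i}{\sqrt{1-\lambda_i}},\qquad b_i=\frac12\log\frac{\lambda_i}{1-\lambda_i}.$$

Then $f_i'\Sigma_2f_l=\delta_{il}$ and $f_i'\Sigma_1f_l=e^{2b_i}\delta_{il}$.

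Fix $1\le k<n$. A *bank* is a $k\times n$ matrix $W$ of rank $k$. For $\tau=j-1+\eta$, with $j\in\{1,\dots,k\}$ and $0\le\eta\le1$, let $F_\tau$ be the bank with rows

$$f_1,\dots,f_{j-1},\qquad \sqrt\eta\,f_j+\sqrt{1-\eta}\,f_{n-k+j},\qquad f_{n-k+j+1},\dots,f_n. \tag{1}$$

We call $\{F_\tau:0\le\tau\le k\}$ the *FKT path*. At an integer $j$, the bank $F_j$ consists of the first $j$ and the last $k-j$ FKT filters.

## 3 Optimal reduced-rank classifiers

### 3.1 Bayes classifier on filtered data

Given priors $\pi_1,\pi_2>0$, let $R(W)$ be the smallest error probability of a classifier based on $WX$. Up to normalization, this is the objective (9) of [7].

Write the eigenvalues of $(W\Sigma_2W')^{-1}W\Sigma_1W'$ as $e^{2m_1}\ge\dots\ge e^{2m_k}$. We call $m=m(W)$ the *spectrum* of $W$, and put $s(m)=\sum_i m_i$. Throughout, $e^m$ is the diagonal matrix with entries $e^{m_i}$, $B$ is the unit ball of $\mathbb R^k$, and $\omega_k$ is its volume.

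Let $Y_c$ consist of the first $k$ coordinates of $Z_c$. By simultaneous diagonalization, an invertible linear map turns $WX$ into a vector distributed as $e^mY_1$ in class 1 and as $Y_2$ in class 2.

The first $k$ coordinates of a uniform unit vector in $\mathbb R^n$ have density proportional to $(1-|y|^2)^\gamma$ on $B$, where $\gamma=(n-k-2)/2$ [4]. Hence $Y_c$ has density $g_c(|y|)$, with

$$g_c(r)=\text{const}\cdot E\left[|Z_c|^{-k}\left(1-r^2/|Z_c|^2\right)^\gamma\,\mathbf 1\{r<|Z_c|\}\right]. \tag{2}$$

The Bayes error therefore depends on $W$ only through $m$:

$$R(W)=R(m)=\int_{\mathbb R^k}\min\left\{\pi_1e^{-s(m)}g_1(|e^{-m}y|),\ \pi_2g_2(|y|)\right\}dy. \tag{3}$$

It is continuous in $m$, because dilations act continuously on $L^1$.

**Condition 3.1** *Either $k\le n-2$, or both $Z_1$ and $Z_2$ have densities that are nonincreasing in the radius.*

Under this condition, $g_1$ and $g_2$ are nonincreasing. This follows from (2) in the first case, and by integrating out $n-k$ coordinates in the second.

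### 3.2 Best classifiers of low rank

Write $v(\tau)=m(F_\tau)$. For $j-1\le\tau\le j$,

$$v(\tau)=(b_1,\dots,b_{j-1},\,x,\,b_{n-k+j+1},\dots,b_n), \tag{4}$$

where $x$ runs from $b_{n-k+j}$ to $b_j$. Each coordinate of $v(\tau)$ is continuous and nondecreasing in $\tau$.

**Theorem 3.2** *For every bank $W$ there is a $\tau\in[0,k]$, depending only on $W,\Sigma_1,\Sigma_2$, such that*

$$R(F_\tau)\le R(W)$$

*for all priors and all radial laws satisfying Condition 3.1. For these laws, the best miss probability of $F_\tau$ is also at most that of $W$ at every false alarm level in $(0,1)$.*

By continuity, the minimum of $R$ over all banks is thus attained on the path. The rows in (1) lie in the span of $k+1$ FKT filters, so those filters do at least as well as any bank of rank $k$.

**Theorem 3.3** *There are absolute constants $c,C,C'>0$ with the following properties.*

*(a) For all $1\le k<n$, all scatter matrices, all radial laws and all priors,*

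$$\min_{j\in\{0,\dots,k\}}R(F_j)\le\inf_WR(W)+Ce^{-c\min(k,n-k)}.$$

*(b) For all $9\le k<n$, there is a pair of populations for which, under equal priors, every bank of $k$ FKT filters has error at least $\min_WR(W)+e^{-C'k}$. One population is Gaussian, and the other is a two-component Gaussian scale mixture.*

**Theorem 3.4** *Fix $\Sigma_1,\Sigma_2$, $k<n$, $\tau_0\in[0,k]$ and $\epsilon>0$. There are radial laws satisfying Condition 3.1 for which, under equal priors, every optimal bank has $\|m(W)-v(\tau_0)\|_1<\epsilon$.*

Consequently, for $k\le n-2$, the path is the smallest closed set of spectra that contains an optimum for every pair of radial laws. Theorems 3.3(b) and 3.4 are proved in Section 4.

### 3.3 Proof of the optimality of the path

We match $W$ to the point of the path with the same value of $s$, and then compare the two errors one density level at a time.

#### 3.3.1 Comparison of spectra

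The Poincaré separation theorem [6] says that the $i$th largest eigenvalue of a $k$-dimensional compression of a symmetric matrix lies between the $i$th and $(n-k+i)$th largest eigenvalues of the matrix. Applied to $\Sigma_2^{-1/2}\Sigma_1\Sigma_2^{-1/2}$, it gives

$$b_{n-k+i}\le m_i\le b_i,\qquad i=1,\dots,k. \tag{5}$$

So $s(v(0))\le s(m)\le s(v(k))$, and we can choose $\tau$ with $s(v(\tau))=s(m)$. Let $v=v(\tau)$, with $j$ as in (4).

For $i<j$ we have $m_i\le v_i$, and for $i>j$ we have $m_i\ge v_i$. Since the totals agree, $\sum_{i\le l}m_i\le\sum_{i\le l}v_i$ for every $l$. Both vectors are in decreasing order, so $v$ majorizes $m$. By Rado's theorem [12], $m$ is a convex combination of coordinate permutations of $v$.

#### 3.3.2 A ball and an ellipsoid

For $r_1,r_2\ge0$, let $V(m;r_1,r_2)=\mathrm{vol}(r_1e^mB\cap r_2B)$. The substitution $|y_i|=e^{x_i}$ gives

$$V(m;r_1,r_2)=2^k\int_{\mathbb R^k} e^{\sum x_i}\,\mathbf 1\Big\{\sum e^{2(x_i-m_i)}<r_1^2,\ \sum e^{2x_i}<r_2^2\Big\}dx.$$

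The integrand is log-concave in $(x,m)$. Prékopa's theorem [13] states that marginals of log-concave functions are log-concave. Thus $V$ is log-concave in $m$. It is also symmetric in $m$, so

$$V(m;r_1,r_2)\ge V(v;r_1,r_2). \tag{6}$$

This step is classical. The exponential substitution is used in [2], and a related inequality for rectangles is in [10].

#### 3.3.3 Final argument

For $h>0$, define

$$r_1(h)=\sup\{r:\pi_1e^{-s(m)}g_1(r)>h\},\qquad r_2(h)=\sup\{r:\pi_2g_2(r)>h\},$$

with $\sup\emptyset=0$. Since $g_1$ and $g_2$ are nonincreasing, integrating (3) by level sets gives

$$R(m)=\int_0^\infty V(m;r_1(h),r_2(h))\,dh. \tag{7}$$

The radii are the same for $m$ and $v$, because $s(m)=s(v)$. Hence (6) gives $R(m)\ge R(v)$.

By the Neyman-Pearson lemma, the best miss probability at level $\alpha$, for target density $p$ and clutter density $q$, is $\sup_{t>0}\{\int\min(p,tq)-t\alpha\}$. The comparison for all priors therefore implies the comparison at every level. This proves Theorem 3.2. ∎

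### 3.4 Proof of the exponential bound

We now prove Theorem 3.3(a). Projection smooths any radial law. After an exponentially small change, the logarithms of the projected radial densities have uniformly small derivatives on a suitable scale. We show that the error of such populations is minimized at an endpoint of each segment of the path.

Fix a small absolute constant $\epsilon\le1/100$, and let $N=\min(k,n-k)$. By enlarging $C$, we may assume $N\ge20/\epsilon^2$. In particular, Condition 3.1 holds. Constants in $O(\cdot)$ are absolute and do not depend on $\epsilon$.

#### 3.4.1 Reduction to a short segment

Suppose that $b_1-b_n>k$. The bank $F_1$ contains $f_1$ and $f_n$. The ratio $f_1'X/f_n'X$ is standard Cauchy in class 2, and is $e^{b_1-b_n}$ times a standard Cauchy variable in class 1. Thresholding its absolute value at $e^{(b_1-b_n)/2}$ gives

$$R(F_1)\le\tfrac2\pi\arctan e^{-(b_1-b_n)/2}\le e^{-k/2},$$

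and we are done.

So assume $b_1-b_n\le k$. By Theorem 3.2, the optimum lies on some segment (4). From now on, $m$ is the vector (4), $s=s(m)$, and $x$ ranges over $I=[b_{n-k+j},b_j]$. The length of $I$ is at most $k$.

#### 3.4.2 Smoothing the radial laws

Let $G_c$ be the density of $k\log|Y_c|$, so that $g_c(e^{z/k})=\omega_k^{-1}e^{-z}G_c(z)$. By (2), $G_c$ is the convolution of the law of $k\log|Z_c|$ with the probability density

$$\kappa(z)=\text{const}\cdot e^z(1-e^{2z/k})^\gamma,\qquad z<0.$$

Put $L=\log\kappa$. Its derivative decreases from $1$ to $-\infty$, and

$$-L''=\frac2k(1-L')+\frac1\gamma(1-L')^2.$$

From $L'\le1$ we get $\kappa(z)\le\int_{-\infty}^z\kappa\le1$. On the interval where $|L'|\le\epsilon$, we have $|L''|\le20/N\le\epsilon^2$. Hence $L$ falls by at least $\epsilon^2N/40$ between its maximum and either end of that interval.

Outside the interval, replace $L$ by its tangent lines at the two ends, and call the exponential of the result $\tilde\kappa$. Then $\tilde\kappa\ge\kappa$, and

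$$\|\tilde\kappa-\kappa\|_1\le\frac2\epsilon e^{-\epsilon^2N/40},\qquad|\tilde\kappa'|\le\epsilon\tilde\kappa,\qquad|\tilde\kappa''|\le\epsilon^2\tilde\kappa\ \text{ a.e.}$$

The last two bounds are preserved by translations, positive linear combinations and convolution with probability measures. Convolve $\tilde\kappa$ with the law of $k\log|Z_c|$ and with a sufficiently narrow smooth bump. This gives a smooth positive function $\tilde G_c$ that obeys the same two bounds, with $\|\tilde G_c-G_c\|_1\le(3/\epsilon)e^{-\epsilon^2N/40}$.

Let $s_0$ be the value of $s$ at one point of $I$. Define

$$H_1(z)=\pi_1\tilde G_1(z)+e^{-\epsilon k}\pi_2\tilde G_2(z+s_0),\qquad H_2(z)=\pi_2\tilde G_2(z)+e^{-\epsilon k}\pi_1\tilde G_1(z-s_0),$$

and $L_c=\log H_c$. By construction, $|L_1(z-s_0)-L_2(z)|\le\epsilon k$. Since $|s-s_0|\le k$, we have for all $z$ and all $x\in I$

$$|L_c'|\le\epsilon,\qquad|L_c''|\le\epsilon,\qquad|L_1(z-s)-L_2(z)|\le2\epsilon k. \tag{8}$$

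For $y\in\mathbb R^k\setminus\{0\}$, put

$$z_1=k\log|e^{-m}y|,\quad z_2=k\log|y|,\quad p=\omega_k^{-1}e^{-s-z_1+L_1(z_1)},\quad q=\omega_k^{-1}e^{-z_2+L_2(z_2)}.$$

Let $\tilde R(x)=\int\min(p,q)\,dy$. Comparison with (3) gives, uniformly on $I$,

$$|\tilde R(x)-R(m)|\le\sum_{c=1,2}\|H_c-\pi_cG_c\|_1=O\big(\epsilon^{-1}e^{-\epsilon^2N/40}\big). \tag{9}$$

It remains to show that $\tilde R$ attains its minimum over $I$ at an endpoint.

#### 3.4.3 Derivatives along the segment

Let $0<\delta\le1$. Let $\chi$ be a smooth probability density that is positive exactly on $(-\delta,\delta)$. Define

$$\Psi(p,q)=\int\min(p,e^wq)\chi(w)\,dw,\qquad J(x)=\int\Psi(p,q)\,dy.$$

Then $e^{-\delta}\tilde R\le J\le e^\delta\tilde R$. We use the notation

$$\ell=\log(p/q),\qquad K=p\,\chi(\ell),\qquad\langle M\rangle=\int MK\,dy,$$

$$\theta_c=1-L_c'(z_c),\qquad\rho=\frac{e^{-2x}|y|^2}{|e^{-m}y|^2},\qquad u_2=\frac{ky_j^2}{|y|^2},\qquad u_1=\rho u_2.$$

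Let $D=y_j\,\partial/\partial y_j$ and $\mathcal E=k^{-1}y\cdot\nabla$. These operators commute, and

$$Dz_c=u_c,\qquad\mathcal Ez_c=1,\qquad Du_c=2u_c-2u_c^2/k,\qquad\mathcal Eu_c=0.$$

In particular, $Dp=-\theta_1u_1p$, $Dq=-\theta_2u_2q$ and $\partial_xp=-(D+1)p$.

If $\Phi$ is smooth away from the origin and $\Phi,D\Phi$ are integrable, then $\int(D+1)\Phi=0$. The same holds with $\mathcal E$ in place of $D$. By (8) and $0\le u_c\le k$, every integrand below is bounded by a multiple of $p+q$. This justifies the integrations by parts and the differentiations in $x$.

Since $D\Psi_p=-\chi(\ell)D\ell$, we obtain

$$J'=-\int\Psi_p\,(D+1)p=\int p\,D\Psi_p=\langle\theta_1u_1-\theta_2u_2\rangle. \tag{10}$$

Homogeneity gives $(D+1)\Psi=\Psi_p(D+1)p+\Psi_q(D+1)q$, so also $J'=\int\Psi_q(1-\theta_2u_2)q$. In this integral only $\Psi_q$ depends on $x$, and $\partial_x\Psi_q=e^\ell\chi(\ell)(\theta_1u_1-1)$. Hence

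$$J''=-\langle(1-\theta_1u_1)(1-\theta_2u_2)\rangle. \tag{11}$$

**Claim.** *If $x$ is interior to $I$, $J'(x)=0$, and $K$ is not identically zero, then $J''(x)<0$.*

We first locate $\rho$. Put $d=z_1-z_2+s$, so that $\ell=-d+L_1(z_1)-L_2(z_2)$. Where $K>0$, (8) gives $|d|\le1+2\epsilon k+\epsilon|d|$, and hence $|d|\le4\epsilon k$. Thus

$$\log\rho=-2x+2s/k-2d/k$$

stays within $8\epsilon$ of a constant on $\{K>0\}$. Also $|\log(\theta_1/\theta_2)|\le3\epsilon$.

By (10) and $J'=0$, the function $\theta_1\rho-\theta_2$ cannot have a constant strict sign on $\{K>0\}$. The constant above is therefore within $11\epsilon$ of zero, and

$$|\log\rho|\le19\epsilon\quad\text{on }\{K>0\}. \tag{12}$$

The next two steps prove the Claim.

#### 3.4.4 The inner segments

Suppose $2\le j\le k-1$. The functions $K$, $\sigma_1=\theta_1\rho$ and $\sigma_2=\theta_2$ depend on $y$ only through $|y|$ and $\rho$. So in (11) we may average over the direction of $y$ with these two quantities fixed.

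Let $\bar u$ be the conditional mean of $u_2$. By Lemma A.1, the conditional mean of $u_2^2$ is at least $\frac{33}{32}\bar u^2$. The conditional mean of $(1-\sigma_1u_2)(1-\sigma_2u_2)$ is therefore at least

$$1-(\sigma_1+\sigma_2)\bar u+\tfrac{33}{32}\sigma_1\sigma_2\bar u^2.$$

By (12), $|\log(\sigma_1/\sigma_2)|\le22\epsilon$ where $K>0$. This implies $(\sigma_1+\sigma_2)^2<\frac{33}8\sigma_1\sigma_2$, so the quadratic is strictly positive. Hence $J''<0$.

#### 3.4.5 The first and last segments

Suppose $j=1$. Here $\rho$ may determine $u_2$, so the preceding argument is unavailable. Instead we use the fact that $x$ is the strictly largest coordinate of $m$, which gives $\rho<1$ almost everywhere. Write

$$u=u_2,\qquad\theta=\theta_2,\qquad t=\theta_2-\theta_1,\qquad\zeta=\theta_1(1-\rho)u,\qquad\Omega=\langle(1-\theta u)^2+\zeta\rangle.$$

Then $|t|\le2\epsilon$, $\mathcal E\ell=t$ and $D\ell=tu+\zeta$. Moreover $\zeta>0$ almost everywhere, so $\Omega>0$.

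By (12), $\zeta=O(\epsilon u)$ on $\{K>0\}$. When $u>4$ we have $\theta u-1\ge u/2$. Splitting at $u=4$ gives

$$\langle\zeta(1+u)\rangle\le5\langle\zeta\rangle+O(\epsilon\Omega)=O(\Omega). \tag{13}$$

For a test function $M$, integrate $(D+1)(KM\,\mathcal E\ell)-(\mathcal E+1)(KM\,D\ell)$. The weight $K$ is $q$ times a function of $\ell$, and the terms containing the derivative of that function cancel. The terms containing $D\mathcal E\ell=\mathcal ED\ell$ also cancel. What remains is

$$\big\langle M[t(1-u)-(1-\theta)\zeta]+t\,DM-(tu+\zeta)\,\mathcal EM\big\rangle=0.$$

Take $M=a(\theta)u^r$ with $r\in\{0,1\}$, where $a$ is smooth and $a,a'=O(1)$ on $[3/4,5/4]$. The identity becomes

$$\big\langle t\,a\,u^r\,[1+2r-(1+2r/k)u]\big\rangle=\big\langle\zeta u^r\,[(1-\theta)a-a'L_2''(z_2)]\big\rangle.$$

The right side is $O(\epsilon\Omega)$, by (8) and (13). With $\nu=3k/(k+2)\in[2,3]$, we get

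$$\langle tau\rangle=\langle ta\rangle+O(\epsilon\Omega),\qquad\langle tau^2\rangle=\nu\langle ta\rangle+O(\epsilon\Omega). \tag{14}$$

Let $P(\theta)=1-2\theta+\nu\theta^2$, which is at least $1/2$ on $[3/4,5/4]$. Applying (14) to $\theta a/P$ and $\theta^2a/P$ gives

$$\langle t\,(a/P)(1-\theta u)^2\rangle=\langle ta\rangle+O(\epsilon\Omega).$$

The left side is $O(\epsilon\Omega)$, because $|t|\le2\epsilon$. Together with (14), this shows

$$\langle t\,a(\theta)\,u^r\rangle=O(\epsilon\Omega),\qquad r=0,1,2. \tag{15}$$

The equation $J'=0$ now gives $\langle\zeta\rangle=-\langle tu\rangle=O(\epsilon\Omega)$. The first inequality in (13) then gives $\langle\zeta(1+u)\rangle=O(\epsilon\Omega)$. Using (11) and (15),

$$-J''=\langle(1-\theta u)^2\rangle+\langle(tu+\zeta)(1-\theta u)\rangle=\Omega+O(\epsilon\Omega).$$

This is positive when the absolute constant $\epsilon$ is small enough.

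For $j=k$ we have $1/\rho<1$ almost everywhere. Repeat the argument with the class indices interchanged, so that $u=u_1$ and $\theta=\theta_1$, and with $\rho,\ell$ replaced by $1/\rho,-\ell$. The weight $K$ is also $p$ times a function of $\ell$, so the same identities hold. This proves the Claim.

#### 3.4.6 Final argument

Suppose that $J$ attains its minimum at an interior point of $I$. By the Claim, $K\equiv0$ at that point. Since $\mathbb R^k\setminus\{0\}$ is connected, either $\ell\le-\delta$ everywhere or $\ell\ge\delta$ everywhere.

The minimum then equals $\int p$ or $\int e^w\chi(w)dw\int q$. Both numbers are independent of $x$ and bound $J$ from above, so $J$ is constant.

In every case, $J$ attains its minimum at an endpoint. Letting $\delta\to0$ gives the same conclusion for $\tilde R$. The endpoints are the spectra of $F_{j-1}$ and $F_j$, so (9) proves Theorem 3.3(a). ∎

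## 4 Examples

Write $\phi_A$ for the density of $N(0,A)$, and $\phi$ for the standard normal density in any dimension.

### 4.1 Gaussian populations

For Gaussian populations with covariances $\Sigma_1,\Sigma_2$, the outputs of $F_\tau$ are independent. An output with variance ratio $\mu$ can be simulated from one with ratio $\mu'$ whenever $\mu$ lies between $1$ and $\mu'$, by scaling and adding noise. So the combined filter can be replaced by one of its two components. This recovers the known optimality of one of $F_0,\dots,F_k$.

The best $j$ cannot always be found by ranking $|\lambda_i-1/2|$, even on a plateau. Take $k=2$, equal priors and eigenvalues $(4/5,\,4/5-\epsilon,\,1/5)$. The ranking selects $f_1,f_3$, whose error is $\frac2\pi\arctan\frac12\approx0.295$. As $\epsilon\to0$, the error of $f_1,f_2$ tends to

$$\tfrac12\big(1-4^{-1/3}+4^{-4/3}\big)\approx0.264.$$

Thus Theorem 3.2 of [7] needs qualification, and this is why Theorem 3.3 minimizes over $j$.

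### 4.2 An exponentially small loss

We prove Theorem 3.3(b). Write $k=2l+1+i$, with $i\in\{0,1\}$ and $l\ge4$. Let $T$ be large. Take $\Sigma_2=I_n$, and let $\Sigma_1$ be diagonal, with $l+1$ entries equal to $T$ and the rest equal to $1$. Take

$$Z_2\sim N(0,I_n),\qquad Z_1\sim w\,N(0,I_n)+(1-w)\,N(0,I_n/T),\qquad w=\tfrac12T^{-i/2}.$$

Define

$$Q_r(\alpha,\beta)=\int_{\mathbb R^r}\min(\alpha\phi,\beta\phi_{TI_r}),\qquad q_r=Q_r(1,1),\qquad q_0=1.$$

The sequence $q_r$ is nonincreasing. Since $\phi_T\ge T^{-1/2}\phi$ on the line, $q_{r+1}\ge T^{-1/2}q_r$.

*Banks of FKT filters.* Such a bank has some number $j$ of scatter ratios equal to $T$, and $k-j$ equal to $1$. If $j\le l$, the first mixture component gives $2R\ge wq_j$. If $j>l$, then $k-j\le l+i$, and the second component gives $2R\ge q_{l+i}/2$. In both cases,

$$2R\ge wq_l\ge\tfrac12T^{-k/2}. \tag{16}$$

*An estimate for $Q_l$.* Under $\phi$ on $\mathbb R^l$, the variable $\log(\phi_{TI_l}/\phi)$ has a shifted gamma density $f$. This density is log-concave, and on its support

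$$(\log f)'(z)=\frac{l/2-1}{z+(l/2)\log T}-\frac T{T-1}.$$

Put $t=-(\log f)'(0)$. For large $T$, uniformly in $l\ge4$,

$$\frac1{3\log T}\le1-t\le\frac1{\log T}.$$

Log-concavity gives $f(z)\le f(0)e^{-tz}$. The derivative formula gives $q_l\ge\int_0^\infty f\ge(1-1/T)f(0)$. Therefore

$$Q_l(\alpha,\beta)=\int\min(\alpha,\beta e^z)f(z)\,dz\le\frac{f(0)\alpha^{1-t}\beta^t}{t(1-t)}=O(\log T)\,q_l\,\alpha^{1-t}\beta^t. \tag{17}$$

Also $w^t=O(w)$, and for $1\le\mu\le T$,

$$\int_{\mathbb R}\phi^{1-t}\phi_\mu^t=\mu^{-t/2}(1-t+t/\mu)^{-1/2}=O\big(\sqrt{(\log T)/\mu}\big). \tag{18}$$

*A better bank.* The path contains a bank $F_\tau$ with $l$ ratios equal to $T$, one equal to $\sqrt T$, and $l+i$ equal to $1$. Let $A$ be the diagonal matrix of these ratios. Then

$$2R(F_\tau)\le\int\min(\phi,w\phi_A)+\int\min(\phi,\phi_{A/T}).$$

Coordinates in which the two variances agree integrate out. In the second integral, rescaling the other coordinates turns the ratios into $\sqrt T$ once and $T$ repeated $l+i$ times. In each integral, apply (17) to $l$ coordinates of ratio $T$, and (18) to the remaining ones. This gives

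$$2R(F_\tau)=O\big(T^{-1/4}\log^2T\big)\,wq_l.$$

Fix an absolute $T$ for which the right side is at most $wq_l/2$. By (16), every bank of FKT filters loses at least $T^{-k/2}/8$. ∎

Letting $T\to\infty$ shows that the *ratio* of the two errors is unbounded. So the additive bound in Theorem 3.3(a) has no multiplicative counterpart.

### 4.3 Every part of the path is needed

We prove Theorem 3.4. Let $s_0=s(v(\tau_0))$, and choose $a>0$ with $a^{k/2}e^{s_0}=1/\sqrt2$. Take

$$Z_2\sim N(0,I_n),\qquad Z_1\sim\tfrac12N(0,aTI_n)+\tfrac12N(0,aI_n/T).$$

Here $k$ is fixed and $T\to\infty$.

*The optimal value of $s$.* Put $C_T=\omega_k\big(k\log T/(2\pi T)\big)^{k/2}$. For fixed $\alpha>0$, uniformly over compact sets of positive definite matrices $A$,

$$\int\min(\alpha\phi,\phi_{TA})=(1+o(1))\,C_T(\det A)^{-1/2}. \tag{19}$$

For the upper bound, use $\phi_{TA}(0)$ on the ball $|y|^2\le k\log T$. The $\phi$-mass outside that ball is $o(C_T)$. For the lower bound, fix $0<\eta<1$. On $|y|^2\le(1-\eta)k\log T$, the minimum is $(1+o(1))\phi_{TA}(0)$. Then let $\eta\to0$.

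For a bank with spectrum $m$, put $A=ae^{2m}$. The target density is $\frac12\phi_{TA}+\frac12\phi_{A/T}$. For nonnegative numbers,

$$0\le\min(x,y)+\min(x,z)-\min(x,y+z)\le\sqrt{yz}.$$

Moreover, $\int\sqrt{\phi_{TA}\phi_{A/T}}=(2/(T+T^{-1}))^{k/2}=o(C_T)$. So we may treat the two components separately. Apply (19) to each, after a linear change of variables for the second. Uniformly over (5),

$$\frac{2R(m)}{C_T}\longrightarrow\frac1{2\sqrt{\det A}}+\sqrt{\det A}=\sqrt2\cosh(s(m)-s_0).$$

For large $T$, every optimal spectrum $m$ therefore has $|s(m)-s_0|<\epsilon$. Let $v$ be the point of the path with $s(v)=s(m)$. The coordinates are monotone along the path, so $\|v-v(\tau_0)\|_1<\epsilon$.

*An optimal spectrum lies on the path.* Optimality gives $R(m)=R(v)$. By (6), (7) and continuity, the two integrands in (7) agree at every level $0<h<h_0=\phi(0)/2$.

As $T\to\infty$, the target density tends to infinity at the origin and to zero elsewhere. Hence $r_1(h_0/2)/r_2(h_0/2)\to0$, uniformly over (5). For fixed large $T$, the ratio $r_1(h)/r_2(h)$ is continuous and tends to infinity as $h\uparrow h_0$. It therefore takes every value in $[e^{-b_1},\infty)$, and

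$$V(m;r,1)=V(v;r,1)$$

for all $r\ge e^{-b_1}$. For smaller $r$ the equality also holds, since both ellipsoids lie in $B$ and have the same volume.

Let $U$ be uniform on the unit sphere of $\mathbb R^k$. Then

$$V(m;r,1)=\omega_kE\min\big(1,r^k|e^{-m}U|^{-k}\big),$$

and these values determine the law of $|e^{-m}U|$. Multiply $|e^{-m}U|^2$ by an independent $\chi^2_k$ variable and take Laplace transforms. This gives

$$\prod_i(1+2ze^{-2m_i})=\prod_i(1+2ze^{-2v_i}),\qquad z>0.$$

Hence $m=v$. ∎

## 5 Conclusion

For centered elliptical populations and $k\le n-2$, the search over all banks of rank $k$ reduces to one parameter along the FKT path, whatever the radial laws. Checking only its $k+1$ integer points costs at most $Ce^{-c\min(k,n-k)}$ in Bayes error.

The constants in our proof are far from optimized, so this bound is informative only for large ranks. We have not found the exact exponent, and the two bounds in Theorem 3.3 do not match when $n-k$ is much smaller than $k$. Unequal centers and estimated scatter matrices are outside the analysis.

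## A A Conditional Variance Bound on the Sphere

**Lemma A.1** *Let $k\ge68$, and suppose $m_1>m_j>m_k$. Let $U$ be uniform on the unit sphere of $\mathbb R^k$, and put $\xi=|e^{-m}U|^2$. Then, almost surely,*

$$E[U_j^4\mid\xi]\ge\tfrac{33}{32}\,\big(E[U_j^2\mid\xi]\big)^2.$$

In Section 3.4.4 we have $u_2=kU_j^2$ and $\rho=e^{-2x}/\xi$, so conditioning on $\rho$ is the same as conditioning on $\xi$.

*Proof.* Consider the inequality

$$ES^2\ge\tfrac{17}{16}(ES)^2 \tag{20}$$

for a nonnegative variable $S$. It is preserved by scaling and, by Jensen's inequality, by taking mixtures of laws.

We first show that (20) holds for $S=\sin^2\beta$ whenever $\beta$ has a nonincreasing density on $(0,\pi/2)$. Such a law is a mixture of uniform laws on intervals $(0,\beta_0)$, so it is enough to treat these. Concavity of the sine gives $ES\ge\frac13\sin^2\beta_0$. On the event $\beta<\beta_0/4$, which has probability $1/4$,

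$$S\le(\pi/8)^2\sin^2\beta_0\le\tfrac12ES.$$

So the variance of $S$ is at least $(ES)^2/16$, which is (20).

Now let $y$ have density proportional to $|y|^{-2}e^{-|y|^2/2}$ on $\mathbb R^k$. Then $U=y/|y|$ is uniform and independent of $|y|^2\sim\chi^2_{k-2}$. Put $c_i=\xi-e^{-2m_i}$, so that $\sum_ic_iy_i^2=0$. The event $c_j=0$ is null.

On the event $c_j>0$ we have $c_1\ge c_j$. By symmetry, restrict to $y_1,y_j>0$, and write

$$y_j=\sqrt{\sigma/c_j}\,\sin\beta,\qquad y_1=\sqrt{\sigma/c_1}\,\cos\beta,\qquad\sigma=-\sum_{i\ne1,j}c_iy_i^2.$$

With the other coordinates fixed, $(y_1,y_j)\mapsto(\xi,\beta)$ is one-to-one, and $\beta$ ranges over all of $(0,\pi/2)$ for each attainable $\xi$. Differentiation gives

$$dy_1\,dy_j=\frac{|y|^2}{2\sqrt{c_1c_j}}\,d\xi\,d\beta.$$

Given $\xi$ and the other coordinates, the density of $\beta$ is thus proportional to

$$\exp\Big\{-\frac\sigma2\Big(\frac1{c_j}-\frac1{c_1}\Big)\sin^2\beta\Big\},$$

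which is nonincreasing. So $y_j^2$ satisfies (20) under this conditioning, and hence also given $\xi$ alone. On the event $c_j<0$, use $-c_i$ in place of $c_i$ and coordinate $k$ in place of coordinate $1$.

Finally, $y_j^2=|y|^2U_j^2$ and $E|y|^4/(E|y|^2)^2=k/(k-2)$. Therefore

$$E[U_j^4\mid\xi]\ge\frac{17}{16}\cdot\frac{k-2}k\,\big(E[U_j^2\mid\xi]\big)^2,$$

and the factor is at least $33/32$ for $k\ge68$. ∎
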